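\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[mathscr]{eucal}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\Usm}{\mathfrak U_{\mathsf{sm}}}
\newcommand{\Uopt}{\mathfrak U_{*}}
\newcommand{\fL}{\mathfrak L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\sB}{\mathscr B}
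\newcommand{\sL}{\mathscr L}
\newcommand{\Sob}{\mathscr W}
\newcommand{\Haus}{\mathcal H^{d-1}}
\newcommand{\D}{\mathrm d}
\DeclareMathOperator{\Exp}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Exact asymptotic loss of Lipschitz policies]{Exact Asymptotic Loss of Lipschitz Stationary Policies in Nondegenerate Controlled Diffusions: the Convex and the Randomized Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lipschitz policies are known to be near optimal for nondegenerate controlled diffusions. We ask how much the best stationary policy with Lipschitz constant at most $L$ loses in a given problem. The diffusion matrix is assumed to be uncontrolled, bounded, Lipschitz and uniformly elliptic, and the drift and running cost to be bounded in $\cC^{1,1}$ as functions of the state. We treat discounted cost, cost up to the exit from a smooth bounded domain, and ergodic cost under a uniform inward drift condition. The policies are either deterministic, in which case the drift is affine and the cost convex in the action, or randomized and Lipschitz in the Wasserstein distance, in which case no convexity is needed. We prove that the loss equals $\cK L^{-2}+o(L^{-2})$. The constant $\cK$ is finite, and it is the minimum over optimal policies of an explicit integral over the switching set. No margin, transversality or uniqueness condition is imposed. It follows that the loss is $o(L^{-2})$ exactly when the minimized Hamiltonian is differentiable outside a set of zero surface measure, and that the Lipschitz constraint selects among optimal policies.
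\end{abstract}

\keywords{controlled diffusions, Lipschitz policy, smooth policy, switching surface, Borkar topology, functions of bounded variation}
\subjclass[2020]{Primary: 93E20, 60J60. Secondary: 49J45}
\maketitle

\section{Introduction and the Price of a Lipschitz Bound}

Pradhan and Y\"uksel \cite{PY} study the near optimality of Lipschitz and smooth policies for controlled diffusions in $\Rd$. They approximate an optimal policy using Lusin's theorem, Tietze's theorem and mollification, and then use the continuity of the cost in the Borkar topology \cite{Bor89,PYejp}. If the optimal policy has jumps, the Lipschitz constants of such approximations tend to infinity. A policy class used in practice has some finite Lipschitz bound $L$. We therefore ask: \emph{what does the best $L$-Lipschitz policy lose, and which features of the problem determine that loss?}

The closest earlier results fall into three groups.
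\begin{itemize}
\item \textbf{Near optimality without a rate.} The construction of $\epsilon$-optimal Markov controls from the Bellman equation goes back to Krylov \cite[Chapter~5]{Kry}. The approach of \cite{PY} is extended to regime-switching diffusions in \cite{PR}. For time-discretized degenerate problems, near optimality of Lipschitz feedbacks is proved in \cite{BCSW}, where Remark~4.13 points out that the proof gives no bound on the Lipschitz constant.

\item \textbf{Error bounds by regularization.} Reisinger and Zhang \cite{RZ} obtain regular randomized feedbacks by adding an exploration reward, with an error of first order in its weight. For a risk-averse finite horizon problem, Berry, Bonalli and Pfeiffer \cite{BBP} construct $O(\epsilon)$-optimal feedbacks with Lipschitz constant $O(1/\epsilon)$, that is, with loss $O(1/L)$. Error bounds for smooth feedbacks of deterministic systems appear in \cite{KV}. The matching bounds in \cite{VXZZ} concern a different Lipschitz constant, that of the drift of a sampler in the action variable.

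\item \textbf{Faster rates under a margin condition.} For bang-bang problems, better regularization rates are usually derived from the hypothesis that the switching function $f$ satisfies $|\{|f|\le\epsilon\}|\le C\epsilon$; see, e.g., \cite{WW}. This is a hypothesis on the unknown solution, and it can fail for analytic data.
\end{itemize}
To our knowledge, the leading term of the loss has not been identified, and no second-order bound is available without a hypothesis on the switching set.

\subsection*{Contributions and main results}
We work under the conditions (A1)--(A2) of Section~\ref{S2}: bounded, Lipschitz, uniformly elliptic noise, and drift and cost bounded in $\cC^{1,1}$ in the state. We treat the discounted and exit time criteria and, under the drift condition (A3), the ergodic criterion. The policies are stationary. They are either deterministic, with affine drift and convex cost in the action, or randomized. Let $\cR(L)$ be the loss of the best $L$-Lipschitz policy. Theorem~\ref{Tmain} states that
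\begin{equation}\label{Eintro}
\lim_{L\to\infty}L^2\,\cR(L)\;=\;\min_{v\ \mathrm{optimal}}\ \int_\Sigma \rho_v\,\Theta\,\D\Haus\;<\;\infty .
\end{equation}
Here $\rho_v$ is the occupation density of $v$, the set $\Sigma$ is where the gradient of the minimized Hamiltonian jumps, and $\Theta$ is the value of a one-dimensional variational problem. If the gradient jumps by $\kappa$ and the minimizers of the Hamiltonian form a segment of length $\ell$, then $\Theta=\kappa\ell^2/24$. The main features of the result are as follows.
\begin{itemize}
\item Nothing is assumed about the optimal policies. They may be non-unique or have unbounded variation, and the switching may be degenerate.
\item Mollifying an optimal policy already gives loss $O(L^{-2})$. Quadratic penalization does not achieve this order in general (Remark~\ref{Rsharp}).
\item The loss is $o(L^{-2})$ exactly when the part of $\Sigma$ in the state domain has zero surface measure (Corollary~\ref{Cor}).
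\item Limits of best $L$-Lipschitz policies attain the minimum in \eqref{Eintro}. This can select a single policy from a continuum of optimal ones (Example~\ref{Ex}).
\end{itemize}
Our assumptions are stronger than those of \cite{PY}. Remark~\ref{Rsharp} shows that $\cC^{1,1}$ cannot be replaced by $\cC^{1,\gamma}$ with $\gamma<1$, and that convexity cannot be dropped for deterministic policies.

The outline of the proof, a lower bound by slicing and an upper bound by optimal transition profiles, comes from the gradient theory of phase transitions \cite{Mod}. The additional difficulty is that the Hessian of the minimized Hamiltonian also has absolutely continuous and Cantor parts. The mollification estimate charges these at the same order $L^{-2}$ as the jumps. We show that a better policy avoids this charge, even where the optimal policy is not approximately continuous (Lemma~\ref{Lflat}).

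Section~\ref{S2} sets up the problem. Section~\ref{S3} expresses the loss through the Hamiltonian and describes $\Sigma$. Section~\ref{S4} proves matching bounds for Lipschitz approximations of minimizing selectors. Section~\ref{S5} combines these with the compactness of the Borkar topology.

\subsection*{Notation}
\begin{itemize}
\item $\sB_r(x)$ is the open ball of radius $r$ about $x$, and $E^r=\{x:\dist(x,E)<r\}$.
\item $\Haus$ is Hausdorff measure (counting measure if $d=1$), and $\Sob^{k,p}$ denotes a Sobolev space.
\item If $\nabla f\in BV_{\mathrm{loc}}$, then $|\nabla^2f|$ is the total variation measure of the distributional Hessian.
\item $\phi$ is a fixed smooth probability density supported in $\sB_1(0)$. We put $\phi_h=h^{-d}\phi(\cdot/h)$ and $C_1=\int|\nabla\phi|$.
\item $C$ denotes a constant that may change from line to line.
\end{itemize}

\section{Description of the Problem}\label{S2}

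Let $\Act\subset\RR^m$ be compact and convex, and let $\mathscr P(\Act)$ be the set of probability measures on $\Act$. Functions of $\zeta\in\Act$ are extended to $\mathscr P(\Act)$ by integration. The state solves
\[
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t,\qquad X_0=x_0\in\Rd,
\]
where $W$ is a $d$-dimensional Wiener process and $U$ is an admissible control, that is, a non-anticipative process with values in $\mathscr P(\Act)$. The running cost is $c:\Rd\times\Act\to\RR_+$. Put $a=\frac12\sigma\sigma^{\mathsf T}$ and $\sL_\zeta f=\Tr(a\nabla^2f)+b(\cdot,\zeta)\cdot\nabla f$. We assume throughout:
\begin{itemize}
\item[(A1)] \emph{Nondegeneracy.} $\sigma$ is bounded and Lipschitz, and $a\ge\lambda I$ for some $\lambda>0$.
\item[(A2)] \emph{Regularity in the state.} $b$ and $c$ are bounded and jointly continuous. The gradients $\nabla_xb$ and $\nabla_xc$ exist, are bounded, and are Lipschitz in $x$ uniformly in $\zeta$.
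\end{itemize}
These gradients are uniform limits of difference quotients, so they are jointly continuous as well. For the ergodic criterion we also assume:
\begin{itemize}
\item[(A3)] \emph{Stability.} There are $\beta_0,r_0>0$ such that $b(x,\zeta)\cdot x\le-\beta_0|x|$ for $|x|\ge r_0$ and $\zeta\in\Act$.
\end{itemize}
Under (A3), for small $\beta>0$ the function $\mathcal V(x)=\exp(\beta\sqrt{1+|x|^2})$ satisfies
\begin{equation}\label{ELyap}
\sL_\zeta\mathcal V\le C-C^{-1}\mathcal V\qquad\text{for all }\zeta\in\Act.
\end{equation}

\subsection{The Borkar Topology}
Let $\Usm$ be the set of Borel maps $v:\Rd\to\mathscr P(\Act)$, identified when equal a.e. Each $v\in\Usm$ determines a unique strong solution with $U_t=v(X_t)$ \cite[Theorem~2.2.12]{ABG}. In the Borkar topology, $v_n\to v$ means that
\[
\int f_1(x)f_2(x,v_n(x))\,\D x\to\int f_1(x)f_2(x,v(x))\,\D x
\]
for all $f_1\in L^1(\Rd)\cap L^2(\Rd)$ and $f_2\in\cC_b(\Rd\times\Act)$. This topology is compact and metrizable \cite[Section~2.4]{ABG}. Local convergence in measure implies convergence in it.

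\subsection{Cost Criteria}
The symbol $\cJ(U)$ stands for any one of the following costs, and $\cJ^*$ for its infimum over admissible controls.
\begin{itemize}
\item \emph{Discounted cost:} $\Exp\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,\D t$, with $\alpha>0$.
\item \emph{Cost up to an exit time:} $\Exp\bigl[\int_0^{\tau}e^{-\alpha t}c(X_t,U_t)\,\D t+e^{-\alpha\tau}c_e(X_\tau)\bigr]$. Here $\alpha\ge0$, $\tau$ is the exit time from a smooth bounded domain $O\ni x_0$, and $0\le c_e\in\cC^3(\bar O)$.
\item \emph{Ergodic cost:} $\limsup_{T\to\infty}T^{-1}\Exp\int_0^Tc(X_t,U_t)\,\D t$.
\end{itemize}
Put $\cD=O$ in the exit time case and $\cD=\Rd$ otherwise. We use two known facts. In the ergodic case both rely on \eqref{ELyap}.
\begin{itemize}
\item[(F1)] $\cJ$ is continuous on $\Usm$ \cite[Theorems~3.1, 3.2 and 3.8]{PYejp}.
\item[(F2)] There is a function $V\in\Sob^{2,p}_{\mathrm{loc}}(\cD)$, for all $p<\infty$, solving
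\begin{equation}\label{EHJB}
\min_{\zeta\in\Act}\,[\sL_\zeta V+c(\cdot,\zeta)]=
\begin{cases}\alpha V&\text{(discounted and exit time cost)},\\ \cJ^*&\text{(ergodic cost)}.\end{cases}
\end{equation}
In the first two cases $V$ is the value function and is bounded. In the exit time case $V\in\Sob^{2,p}(O)$ and $V=c_e$ on $\partial O$. In the ergodic case, for $x$ outside a ball with hitting time $\breve\tau$, we have $V(x)=\Exp_x[\int_0^{\breve\tau}(c-\cJ^*)\,\D t+V(X_{\breve\tau})]$ under an optimal stationary policy. See \cite[Sections~3.5 and 3.7]{ABG} and \cite[p.~229]{Bor05}.
\end{itemize}

\subsection{Problem Studied}
We treat two settings at once.
\begin{itemize}
\item[(D)] \emph{Deterministic policies.} Let $\bA=\Act$ with the Euclidean norm. In this setting we assume that $b(x,\cdot)$ is affine and $c(x,\cdot)$ is convex.
\item[(R)] \emph{Randomized policies.} Let $\bA=\mathscr P(\Act)$ with the Wasserstein distance $\|u-u'\|=\sup\int f\,\D(u-u')$, the supremum being over $1$-Lipschitz $f$. No further assumption is made.
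\end{itemize}
In both settings $\bA$ is a compact convex subset of a normed space, $b(x,\cdot)$ is affine on $\bA$, and $c(x,\cdot)$ is convex on $\bA$. Fix an upper bound $R\ge1$ for the diameter of $\bA$.

Let $\fL_L\subset\Usm$ be the set of $L$-Lipschitz maps $\Rd\to\bA$. Our object of study is
\[
\cR(L):=\min_{v\in\fL_L}\cJ(v)-\cJ^*.
\]
The minimum exists by the Arzel\`a--Ascoli theorem and (F1). If $v\in\fL_L$, then $v*\phi_h\in\fL_L$, and $v*\phi_h\to v$ uniformly as $h\to0$. Hence the infimum over smooth $L$-Lipschitz policies gives the same number $\cR(L)$.

\section{The Hamiltonian and its Switching Set}\label{S3}

\subsection{The Loss as a Weighted Integral}

\begin{lemma}\label{Lreg}
After extending $V$ to $\Rd$ in the exit time case, we have $\|V\|_{\Sob^{3,p}(\sB_1(y))}\le C_p(1+|y|)$ for all $y\in\Rd$ and $p<\infty$.
\end{lemma}

\begin{proof}
First, $|V(x)|\le C(1+|x|)$. Only the ergodic case needs an argument. There $\sL_\zeta|x|\le-\beta_0/2$ outside a large ball, so the hitting time of this ball has mean at most $2|x|/\beta_0$, and the bound follows from (F2).

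Along a measurable minimizer, \eqref{EHJB} is a linear equation with bounded coefficients. The interior estimate \cite[Theorem~9.11]{GT} gives the asserted bound in $\Sob^{2,p}$. By (A2) and \eqref{EHJB}, $\Tr(a\nabla^2V)$ then satisfies the same bound in $\Sob^{1,p}$. Since $a$ is Lipschitz, the equation may be differentiated \cite[Theorem~9.19]{GT}, and the interior estimate applied to $\nabla V$ gives the claim. In the exit time case, the global versions of these results give $V\in\Sob^{3,p}(O)$ for all $p$, and we take a compactly supported Sobolev extension.
\end{proof}

For $x\in\Rd$ and $u\in\bA$, define
\[
H(x,u)=b(x,u)\cdot\nabla V(x)+c(x,u),\qquad H_*(x)=\min_{\bA}H(x,\cdot),\qquad G=H-H_*\ge0.
\]
The function $H(x,\cdot)$ is convex. By Lemma~\ref{Lreg}, $H$ and $\nabla_xH$ are jointly continuous, and $|\nabla_xH|\le C(1+|x|)$. Moreover, for each $u$,
\begin{equation}\label{Eg}
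|\nabla_x^2H(\cdot,u)|\le g:=C\bigl(1+|\nabla V|+|\nabla^2V|+|\nabla^3V|\bigr)\quad\text{a.e.},
\end{equation}
where $C\ge1$. Put $\Omega=\Rd\setminus\{x_0\}$ if $d\ge2$, and $\Omega=\RR$ if $d=1$.

For $v\in\Usm$, the \emph{occupation measure} is $E\mapsto\Exp\int e^{-\alpha t}1_E(X_t)\,\D t$ for the first two criteria, the integral being taken up to $\infty$ or $\tau$. For the ergodic criterion it is the invariant probability measure.

\begin{lemma}\label{Lrho}
The occupation measure of $v\in\Usm$ has a density $\rho_v$ which is continuous on $\Omega$, positive on $\Omega\cap\cD$ and zero outside $\cD$. Moreover:
\begin{itemize}
\item[(i)] There are $C_0,\beta>0$, independent of $v$, such that
\[
\rho_v(y)\le\bar\rho(y):=C_0\bigl(1+|y-x_0|^{3/2-d}\bigr)e^{-\beta|y-x_0|}.
\]
\item[(ii)] If $v_n\to v$ in $\Usm$, then $\rho_{v_n}\to\rho_v$ locally uniformly on $\Omega$.
\item[(iii)] $\cJ(v)-\cJ^*=\int\rho_v(y)\,G(y,v(y))\,\D y$.
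\end{itemize}
\end{lemma}

\begin{proof}
Write $b_v=b(\cdot,v(\cdot))$. The generator equals $\dv(a\nabla\,\cdot\,)+(b_v-\dv a)\cdot\nabla$, and its coefficients are bounded uniformly in $v$. By Aronson's estimate \cite{Aro}, the transition density satisfies
\[
p_v(t,x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}\qquad\text{for }t\le1.
\]
Integration over $t\le1$ gives a bound of the form (i). For $t>1$, the Markov property gives
\[
p_v(t,x_0,y)\le Ce^{-\beta|y-x_0|}\Exp e^{\beta|X_{t-1}-x_0|}.
\]
Since $b$ and $\sigma$ are bounded, the last expectation is at most $Ce^{\alpha t/2}$ when $\alpha>0$ and $\beta$ is small. This proves (i) for discounted cost. In the exit time case, the density of the killed process at time $t>1$ is at most $C\,\mathbb P(\tau>t-1)$, and $\Exp\tau$ is bounded uniformly in $v$. In the ergodic case, integrate $p_v(1,\cdot,y)$ against the invariant measure, under which $\mathcal V$ has uniformly bounded mean by \eqref{ELyap}.

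In $\Omega\cap\cD$, the density is a $\Sob^{1,2}_{\mathrm{loc}}$ solution (see \cite{BKR}) of
\[
\dv\bigl(a\nabla\rho_v+(\dv a-b_v)\rho_v\bigr)=\alpha\rho_v-\delta_{x_0},
\]
with right-hand side $0$ in the ergodic case. In the exit time case it is a Dirichlet Green function and vanishes on $\partial O$. If $d=1$, then $\delta_{x_0}$ is the derivative of a bounded function. The interior and boundary H\"older estimates \cite[Theorems~8.24 and 8.29]{GT}, together with (i), therefore show that the family $\{\rho_v\}$ is locally equicontinuous on $\Omega$. The weak Harnack inequality \cite[Theorem~8.18]{GT} gives positivity.

Applying (F1) with a running cost $0\le\varphi\in\cC_c^\infty(\Rd)$ and $c_e=0$ gives $\int\varphi\rho_{v_n}\to\int\varphi\rho_v$. With equicontinuity, this proves (ii).

Finally, $\sL_vV+c(\cdot,v)$ exceeds the right-hand side of \eqref{EHJB} by $G(\cdot,v)$. For the first two criteria, (iii) follows from It\^o's formula. For the third it follows from $\int\rho_v\sL_vV=0$, which holds by (i) and Lemma~\ref{Lreg}.
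\end{proof}

Let $M(x)=\{u\in\bA:G(x,u)=0\}$. This set is compact and convex. Let $\Uopt$ be the set of \emph{minimizing selectors}, that is, Borel maps $v$ with $v(x)\in M(x)$ for every $x$. By Lemma~\ref{Lrho}, a stationary policy with values in $\bA$ is optimal if and only if it agrees a.e.\ in $\cD$ with an element of $\Uopt$.

\subsection{The Switching Set}
We will also need to restrict the actions. For a nonempty compact convex set $\bB\subset\bA$, let $H_\bB(x)$ and $M_\bB(x)$ be the minimum and the set of minimizers of $H(x,\cdot)$ on $\bB$. Put
\[
P_\bB(x)=\{\nabla_xH(x,u):u\in M_\bB(x)\},\qquad P=P_\bA .
\]
The maps $M_\bB$ and $P_\bB$ are upper semicontinuous. On $M_\bB(x)$, the function $u\mapsto t^{-1}[H(x+t\xi,u)-H(x,u)]$ is convex for $t>0$. Letting $t\downarrow0$ for both $\xi$ and $-\xi$ shows that $\nabla_xH(x,\cdot)$ is affine on $M_\bB(x)$. In particular, $P_\bB(x)$ is convex.

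We recall Danskin's formula (see \cite[Section~3.4]{CS}):
\begin{equation}\label{EDan}
H_\bB(x+\xi)=H_\bB(x)+\min_{p\in P_\bB(x)}p\cdot\xi+o(|\xi|).
\end{equation}
Thus the locally Lipschitz function $H_\bB$ is differentiable exactly where $P_\bB$ is a singleton. By upper semicontinuity, $\nabla H_\bB$ is continuous relative to the set of these points.

\begin{definition}
Let $S$ be the set of points where $P(x)$ is not a singleton. The \emph{switching set} $\Sigma\subset S$ is the set of points where $P(x)$ is a segment of positive length. For $x\in\Sigma$, let $\kappa(x)$ be the length of this segment, and let $\nu(x)$ be a unit vector parallel to it, chosen in a Borel way.
\end{definition}

For $\eta\in(0,1)$, an \emph{$\eta$-patch} with direction $e$, $|e|=1$, is a compact set $K\subset\Sigma$ with the following properties: $K$ lies in the graph of a Lipschitz $\cC^1$ function over $e^\perp$, and at each point of $K$ the vector $\nu$ is normal to the graph and satisfies $\nu\cdot e\ge1-\eta$. If $d=1$, a patch is a point.

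Part (i) of the next lemma adapts a standard property of semiconcave functions \cite{CS}.

\begin{lemma}\label{LBV}
\leavevmode
\begin{itemize}
\item[(i)] $\nabla H_\bB\in BV_{\mathrm{loc}}$, so $\mu_\bB:=|\nabla^2H_\bB|+g^{2d}\,\D x$ is a Radon measure.
\item[(ii)] With $\mu:=\mu_\bA$, the measure $\bar\mu:=\bar\rho\,\mu$ is finite and is concentrated on $\Omega$.
\item[(iii)] $\Haus(S\setminus\Sigma)=0$, and the restriction of $\mu$ to $S$ is $\kappa\,\Haus|_\Sigma$. For every $\eta$, the set $\Sigma$ is a countable disjoint union of $\eta$-patches, up to an $\Haus$-null set.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix a unit vector $e$ and $t>0$. By \eqref{Eg}, for a.e.\ $x$,
\[
H(x+te,u)+H(x-te,u)-2H(x,u)\le\int_{-t}^t(t-|s|)\,g(x+se)\,\D s.
\]
By continuity in $u$, the exceptional set can be taken independent of $u$. Choosing $u\in M_\bB(x)$ gives the same inequality for $H_\bB$. Divide by $t^2$ and let $t\to0$. Then $g-\partial_e^2H_\bB$ is a nonnegative distribution, hence a Radon measure. Mixed derivatives are obtained by polarization.

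(ii) Testing $g-\partial_e^2H_*$ against a cutoff function gives
\[
|\nabla^2H_*|(\sB_r(y))\le C\int_{\sB_{2r}(y)}g+Cr^{d-1}\|\nabla H_*\|_{L^\infty(\sB_{2r}(y))}.
\]
By H\"older's inequality, the integral of $g^{2d}$ over a ball of radius $2r$ is at most $Cr^{d-1}$ times its $L^d$ norm there. Lemma~\ref{Lreg} now yields
\[
\mu(\sB_r(y))\le C(1+|y|)^{2d}\,r^{d-1}\qquad\text{for }r\le1.
\]
Summing over dyadic annuli near $x_0$, and over unit balls elsewhere, proves (ii).

(iii) By \eqref{EDan}, the rescalings $r^{-1}[H_*(x+r\xi)-H_*(x)]$ converge locally uniformly to the concave function $\xi\mapsto\min_{P(x)}p\cdot\xi$. If $\nabla H_*$ has an approximate limit at $x$, this function is linear. Hence $S$ is exactly the approximate discontinuity set of $\nabla H_*$.

Suppose that $x$ is an approximate jump point, with normal $n$ and traces $p^\pm$. Then the limit function has gradient $p^\pm$ on $\{\pm\xi\cdot n>0\}$. So $P(x)=[p^-,p^+]$, and $p^+-p^-$ is parallel to $n$. Thus $x\in\Sigma$ and $n=\pm\nu(x)$.

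The assertions now follow from the Federer--Vol'pert theorem \cite[Lemma~3.76 and Theorem~3.78]{AFP}. It states that the approximate discontinuity set of a $BV$ map is countably $\Haus$-rectifiable, that $\Haus$-almost all of its points are jump points with $n$ normal to the set, and that on this set the derivative equals $(p^+-p^-)\otimes n\,\Haus$.
\end{proof}

\subsection{The Cost of a Transition}
For $z\in\Sigma$, $t\in\RR$ and $u\in M(z)$, put
\[
s_z(u)=\nu(z)\cdot\nabla_xH(z,u),\qquad \Phi_z(t,u)=t\,s_z(u)-\min_{u'\in M(z)}t\,s_z(u')\ge0.
\]
The function $s_z$ is affine on $M(z)$, with oscillation $\kappa(z)$. By \eqref{EDan}, uniformly in $u\in\bA$,
\begin{equation}\label{Eexp}
G(z+\xi,u)=G(z,u)+\xi\cdot\nabla_xH(z,u)-\min_{p\in P(z)}\xi\cdot p+o(|\xi|).
\end{equation}
Since $P(z)$ is parallel to $\nu(z)$, for $u\in M(z)$ this becomes
\begin{equation}\label{Eexp2}
G(z+\xi,u)=\Phi_z(\xi\cdot\nu(z),u)+o(|\xi|).
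\end{equation}

\begin{definition}
The \emph{transition cost} at $z\in\Sigma$ is
\begin{equation}\label{ETheta}
\Theta(z)=\inf\Bigl\{\int_\RR\Phi_z(t,\gamma(t))\,\D t\ :\ \gamma:\RR\to M(z)\text{ is $1$-Lipschitz}\Bigr\}.
\end{equation}
It does not depend on the sign of $\nu(z)$.
\end{definition}

\begin{lemma}\label{LTheta}
The infimum in \eqref{ETheta} is attained by a curve $\gamma_z$, and the map $z\mapsto(\Theta(z),\gamma_z)$ can be taken Borel. If $M(z)$ is a segment of length $\ell$, then $\Theta(z)=\kappa(z)\ell^2/24$. In general $0<\Theta\le\kappa R^2/24$, and hence $\int_\Sigma\bar\rho\,\Theta\,\D\Haus<\infty$.
\end{lemma}

\begin{proof}
Suppose that $M(z)$ is a segment. Identify it isometrically with $[-\ell/2,\ell/2]$, oriented so that $s_z$ decreases. For $t>0$,
\[
\Phi_z(t,\gamma(t))+\Phi_z(-t,\gamma(-t))=\frac\kappa\ell\,t\,\bigl(\ell-\gamma(t)+\gamma(-t)\bigr)\ge\frac\kappa\ell\,t\,(\ell-2t)^+.
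\]
Equality holds when $\gamma(t)$ is the projection of $t$ onto the interval. The right-hand side integrates to $\kappa\ell^2/24$. For general $M(z)$, restrict $\gamma$ to a segment joining a maximizer of $s_z$ to a minimizer. This gives $\Theta\le\kappa R^2/24$, and integrability follows from Lemma~\ref{LBV}.

The $1$-Lipschitz curves in $\bA$ form a compact metric space under locally uniform convergence. Set the functional in \eqref{ETheta} equal to $+\infty$ on curves that leave $M(z)$. It is then Borel in $(z,\gamma)$, and lower semicontinuous in $\gamma$ by Fatou's lemma. Such a functional has a Borel selection of minimizers \cite[Corollary~1]{BP}. If $\Theta(z)=0$, then $\gamma_z(0)$ would both minimize and maximize $s_z$, contradicting $\kappa(z)>0$.
\end{proof}

\section{Lipschitz Approximation of Minimizing Selectors}\label{S4}

We begin with a localized estimate for mollification.

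\begin{lemma}\label{Lmoll}
The following hold with $C$ independent of $\bB$.
\begin{itemize}
\item[(i)] If $y,y'\in\sB_r(x)$ and $u\in M_\bB(y)$, then
\[
H(y',u)-H_\bB(y')\le C\,|y'-y|\,r^{1-d}\mu_\bB(\sB_{2r}(x)).
\]
\item[(ii)] Let $v$ be a Borel selector of $M_\bB$, let $h\le\frac12$, and put $w=v*\phi_h$. Then $w$ takes values in $\bB$ and is Lipschitz with constant $C_1\operatorname{diam}(\bB)/h$. For every Borel set $E$,
\[
\int_E\bar\rho(y)\,\bigl[H(y,w(y))-H_\bB(y)\bigr]\,\D y\le Ch^2\int_{E^{2h}}\bar\rho\,\D\mu_\bB .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\Lambda=r^{1-d}\mu_\bB(\sB_{2r}(x))$. Let $\omega$ be the supremum over $u$ of the oscillation of $\nabla_xH(\cdot,u)$ on $\sB_{2r}(x)$. By Morrey's inequality, \eqref{Eg} and $g\ge1$,
\[
\omega\le Cr\Bigl(\frac1{|\sB_{2r}(x)|}\int_{\sB_{2r}(x)}g^{2d}\Bigr)^{1/(2d)}\le C\Lambda.
\]
For $y,y'\in\sB_{2r}(x)$, $u\in M_\bB(y)$ and $p=\nabla_xH(y,u)$, we have
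\[
H_\bB(y')\le H(y',u)\le H_\bB(y)+p\cdot(y'-y)+\omega|y'-y|.
\]
Exchange the roles of $y$ and $y'$ and combine the two inequalities. For any $p'\in P_\bB(y')$ this gives
\begin{equation}\label{Emono}
0\le H(y',u)-H_\bB(y')\le(p-p')\cdot(y'-y)+2\omega|y'-y|.
\end{equation}

Let $\bar p$ be the mean of $\nabla H_\bB$ over $\sB_{2r}(x)$. By the Poincar\'e inequality in $BV$, the mean of $|\nabla H_\bB-\bar p|$ over this ball is at most $C\Lambda$. Take $y\in\sB_r(x)$ and $p\in P_\bB(y)$. The points $y'\in\sB_r(y)$ with
\[
(\bar p-p)\cdot(y'-y)\ge\tfrac12|\bar p-p|\,|y'-y|
\]
fill at least a fixed fraction of $\sB_{2r}(x)$. For almost all of them, \eqref{Emono} gives $\frac12|\bar p-p|\le2\omega+|\nabla H_\bB(y')-\bar p|$. Averaging, we get $|p-\bar p|\le C\Lambda$. So $|p-p'|\le C\Lambda$ whenever $y,y'\in\sB_r(x)$, and (i) follows from \eqref{Emono}.

(ii) The Lipschitz bound follows by subtracting a fixed element of $\bB$ from $v$. By Jensen's inequality and (i),
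\[
H(y,w(y))-H_\bB(y)\le Ch^{2-d}\mu_\bB(\sB_{2h}(y)).
\]
The explicit form of $\bar\rho$ gives $\int_{\sB_r(z)}\bar\rho\le Cr^d\bar\rho(z)$ for $r\le1$. Now apply Fubini's theorem.
\end{proof}

The next lemma is the reason that only $\Sigma$ appears in the final formula. Near a compact set that avoids $S$, the actions can be confined to a small set $\bB$ at negligible cost, and this permits mollification at a scale much finer than $1/L$. The estimate is in the spirit of spectral synthesis in Sobolev spaces \cite{Hed}.

\begin{lemma}\label{Lflat}
Let $K\subset\Rd\setminus S$ be compact, and suppose that $M(z)\cap\bB\ne\emptyset$ for all $z\in K$. Then $\mu_\bB$ and $\mu$ agree on Borel subsets of $K$, and
\[
\int_{K^r}(H_\bB-H_*)\,\D y=o(r^2)\qquad\text{as }r\to0.
\]
\end{lemma}

\begin{proof}
Let $q=H_\bB-H_*\ge0$. For $z\in K$ we have $M_\bB(z)=M(z)\cap\bB$, so $P_\bB(z)$ and $P(z)$ are the same singleton. Hence $\nabla q$ has approximate limit $0$ at every point of $K$. The derivative of a $BV$ map has no mass on the set where the approximate limit exists and equals $0$ \cite[Proposition~3.92 and Remark~3.93]{AFP}. Therefore $|\nabla^2q|(K)=0$, which proves the first assertion.

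Fix $z\in K$, $u\in M(z)\cap\bB$ and $\delta\in(0,1)$. Since $q\le G(\cdot,u)$, Lemma~\ref{Lmoll}(i), applied with $\bA$ in place of $\bB$, gives
\[
q\le C\delta\,r^{2-d}\mu(\sB_{2r}(z))\qquad\text{on }\sB_{\delta r}(z).
\]
Two applications of the Poincar\'e inequality give an affine function $l$ with
\[
\int_{\sB_r(z)}|q-l|\le Cr^2\,|\nabla^2q|(\sB_r(z)).
\]
The means of $l$ over $\sB_r(z)$ and $\sB_{\delta r}(z)$ coincide. Therefore
\[
\int_{\sB_r(z)}q\le Cr^2\bigl[\delta\,\mu(\sB_{2r}(z))+\delta^{-d}\,|\nabla^2q|(\sB_r(z))\bigr].
\]
Sum over a maximal $r/2$-separated subset of $K$. The balls $\sB_r(z)$ cover $K^{r/2}$, and the doubled balls have bounded overlap. Thus
\[
r^{-2}\int_{K^{r/2}}q\le C\delta\,\mu(K^{2r})+C\delta^{-d}\,|\nabla^2q|(K^r).
\]
As $r\to0$, the right-hand side tends to $C\delta\mu(K)$. Finally let $\delta\to0$.
\end{proof}

We can now prove the two matching bounds.

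\begin{theorem}\label{Tlow}
Let $L_n\to\infty$, $v_n\in\fL_{L_n}$ and $0\le\varphi\in\cC_c(\Rd)$. Then
\[
\liminf_{n\to\infty}L_n^2\int\varphi(y)\,G(y,v_n(y))\,\D y\ge\int_\Sigma\varphi\,\Theta\,\D\Haus.
\]
\end{theorem}

\begin{proof}
Take finitely many disjoint $\eta$-patches. To a patch $K$ with direction $e$, associate the tube $\{z+te:z\in K,\ |t|\le r\}$. For small $r$ these tubes are disjoint. By Fubini's theorem, the tube of $K$ contributes $\int_K(\nu\cdot e)\,I_n\,\D\Haus$ to the integral on the left, where
\[
I_n(z)=\int_{-rL_n}^{rL_n}\varphi\Bigl(z+\frac{te}{L_n}\Bigr)\,L_n\,G\Bigl(z+\frac{te}{L_n},\gamma_n(t)\Bigr)\,\D t,\qquad\gamma_n(t)=v_n\Bigl(z+\frac{te}{L_n}\Bigr).
\]

We claim that $\liminf_nI_n(z)\ge(1-\eta)\varphi(z)\Theta(z)$ for $z\in K$. We may assume that $\varphi(z)>0$ and that the lower limit is finite. Pass to a subsequence that realizes the lower limit and along which the $1$-Lipschitz curves $\gamma_n$ converge locally uniformly to a curve $\gamma$.

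If $G(z,\gamma(t_0))>0$ for some $t_0$, the integrand is of order $L_n$ on an interval around $t_0$, which is impossible. So $\gamma$ takes values in $M(z)$. By \eqref{Eexp} and $G(z,\cdot)\ge0$,
\[
\liminf_nL_n\,G\Bigl(z+\frac{te}{L_n},\gamma_n(t)\Bigr)\ge\Phi_z(t\,e\cdot\nu(z),\gamma(t))\ge(1-\eta)\,\Phi_z(t,\gamma(t)).
\]
Fatou's lemma proves the claim.

A second application of Fatou's lemma shows that the lower limit in the theorem is at least $(1-\eta)^2\int\varphi\,\Theta\,\D\Haus$, the integral being over the union of the patches. Exhaust $\Sigma$ using Lemma~\ref{LBV}(iii), and let $\eta\to0$.
\end{proof}

\begin{theorem}\label{Tup}
Let $v^*\in\Uopt$ and $\eta\in(0,1)$. For all large $L$ there are policies $v_L\in\fL_{(1+\eta)L}$ with the following properties, where $C$ does not depend on $\eta$.
\begin{itemize}
\item[(i)] $\int\bar\rho\,\|v_L-v^*\|\,\D y\le C\eta$.
\item[(ii)] Let $L\to\infty$ along a sequence, and let $0\le\rho_L\le\bar\rho$ be continuous functions on $\Omega$ converging locally uniformly to $\rho$. Then
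\[
\limsup_L\,L^2\int\rho_L(y)\,G(y,v_L(y))\,\D y\le\int_\Sigma\rho\,\Theta\,\D\Haus+C\eta.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: choice of compact sets.} Cover $\bA$ by compact convex subsets $\bB_1,\dots,\bB_k$ of diameter at most $\eta$. By Lemma~\ref{LBV} and inner regularity of $\bar\mu$, there are disjoint compact sets $K_0,\dots,K_k\subset\Omega$ such that
\begin{itemize}
\item $K_0$ is a finite disjoint union of $\eta$-patches;
\item $K_j\cap S=\emptyset$ and $v^*(K_j)\subset\bB_j$ for $j\ge1$;
\item the union $K=\bigcup_{j\ge0}K_j$ satisfies $\bar\mu(\Rd\setminus K)<\eta$.
\end{itemize}
By the theorems of Lusin and Egorov, we can shrink $K_0$, keeping these properties, so that two more hold. First, $\nu(z)$, $\gamma_z$ and the extreme values of $s_z$ on $M(z)$ are continuous in $z\in K_0$. Second, the remainder in \eqref{Eexp2} is uniform in $z\in K_0$. Then $\Psi(z,t):=\Phi_z(t,\gamma_z(t))$ is continuous on $K_0\times\RR$, and $\int_\RR\Psi(z,t)\,\D t=\Theta(z)$.

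Fix $N=2R\max\{C_1,1/\eta\}$ and put $E_j=K_j^{2N/L}$. For large $L$, the closures of the $E_j$ are disjoint and lie in a fixed compact subset of $\Omega$, on which $\bar\rho$ is bounded. In what follows, $o(1)$ and $O(\cdot)$ refer to $L\to\infty$ with all of the above fixed.

\smallskip
\emph{Step 2: away from $K$.} Let $w=v^**\phi_h$ with $h=C_1R/L$. Then $w\in\fL_L$. Put $E=\{y:\dist(y,K)>N/L\}$. Since $2h\le N/L$, the set $E^{2h}$ does not meet $K$. By Lemma~\ref{Lmoll}(ii),
\begin{equation}\label{Efar}
L^2\int_E\bar\rho\,G(y,w(y))\,\D y\le C\bar\mu(\Rd\setminus K)\le C\eta.
\end{equation}

\smallskip
\emph{Step 3: near $K_j$ for $j\ge1$.} Let $w_j$ be the mollification of a Borel selector of $M_{\bB_j}$ at scale $h'=C_1\eta/L$. Then $w_j\in\fL_L$, and $w_j$ takes values in $\bB_j$. By Lemma~\ref{Lmoll}(ii),
\[
L^2\int_{E_j}\bar\rho\,G(y,w_j(y))\,\D y\le L^2\int_{E_j}\bar\rho\,(H_{\bB_j}-H_*)\,\D y+C\eta^2\int_{E_j^{2h'}}\bar\rho\,\D\mu_{\bB_j}.
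\]
By Lemma~\ref{Lflat}, the first term on the right tends to $0$, and the last integral tends to $\bar\mu(K_j)$. Since the $K_j$ are disjoint and $\bar\mu$ is finite,
\begin{equation}\label{Ediff}
\limsup_L\ \sum_{j\ge1}L^2\int_{E_j}\bar\rho\,G(y,w_j(y))\,\D y\le C\eta^2.
\end{equation}

\smallskip
\emph{Step 4: near $K_0$.} For $z\in K_0$, put $t_z(y)=L\,(y-z)\cdot\nu(z)$ and $f_z(y)=\gamma_z(t_z(y))$. Each $f_z$ belongs to $\fL_L$. Let $\pi$ be a Borel nearest-point map onto $K_0$, and define
\[
w_0(y)=\int\phi_{1/L}(y-y')\,f_{\pi(y')}(y)\,\D y'\in\bA.
\]
Let $z\in K_0$ and $|y-z|=O(1/L)$. Every point $z'=\pi(y')$ with $|y'-y|\le2/L$ satisfies $|z'-z|=O(1/L)$, so for large $L$ it lies in the same patch as $z$. On a patch, $(z-z')\cdot\nu(z)=o(|z-z'|)$ uniformly. Hence $t_{z'}(y)-t_z(y)=o(1)$. By the continuity arranged in Step~1,
\begin{equation}\label{Eclose}
\|f_{z'}(y)-f_z(y)\|=o(1),\qquad\Psi(z',t_{z'}(y))=\Psi(z,t_z(y))+o(1),
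\end{equation}
uniformly in such $y$, $z$ and $z'$.

For $|\tilde y-y|\le1/L$, write
\begin{align*}
w_0(\tilde y)-w_0(y)={}&\int\phi_{1/L}(\tilde y-y')\bigl[f_{\pi(y')}(\tilde y)-f_{\pi(y')}(y)\bigr]\D y'\\
&+\int\bigl[\phi_{1/L}(\tilde y-y')-\phi_{1/L}(y-y')\bigr]\bigl[f_{\pi(y')}(y)-f_z(y)\bigr]\D y'.
\end{align*}
By \eqref{Eclose}, the norm of the right-hand side is at most $(1+o(1))L|\tilde y-y|$. So $w_0$ is locally $(1+o(1))L$-Lipschitz on $K_0^{3N/L}$. Next, Jensen's inequality, \eqref{Eexp2} and \eqref{Eclose} give
\begin{equation}\label{Epoint}
L\,G(y,w_0(y))\le\Psi(z,t_z(y))+o(1),
\end{equation}
uniformly for $z\in K_0$ and $|y-z|=O(1/L)$. In particular, $L\,G(y,w_0(y))$ is bounded on $E_0$.

Consider one patch $K'\subset K_0$, with direction $e$ and graph parametrization $Z:e^\perp\to\Rd$. Put $F=Z^{-1}(K')$. Use the coordinates $y=Z(\xi)+te/L$, in which $L\,\D y=\D\xi\,\D t$. On the $2N/L$-neighborhood of $K'$, the variable $t$ is bounded and $\xi\in F^{2N/L}$. Since $F$ is compact, the measure of $F^{2N/L}\setminus F$ in $e^\perp$ tends to $0$. Hence the points with $\xi\notin F$ contribute $o(1)$ to $L^2\int\rho_L\,G(y,w_0(y))\,\D y$.

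For $\xi\in F$, apply \eqref{Epoint} with $z=Z(\xi)$. The upper limit of the contribution of these points is at most
\[
\int_F\rho(z)\int_\RR\Psi(z,t\,e\cdot\nu(z))\,\D t\,\D\xi=\int_F\frac{\rho(z)\Theta(z)}{e\cdot\nu(z)}\,\D\xi=\int_{K'}\rho\,\Theta\,\D\Haus.
\]
Summing over the patches,
\begin{equation}\label{Ejump}
\limsup_L\,L^2\int_{E_0}\rho_L\,G(y,w_0(y))\,\D y\le\int_\Sigma\rho\,\Theta\,\D\Haus.
\end{equation}

\smallskip
\emph{Step 5: gluing.} Omitting any empty $K_j$, put
\[
\chi_j(y)=\min\Bigl\{1,\Bigl(2-\frac LN\dist(y,K_j)\Bigr)^+\Bigr\},\qquad v_L=\sum_{j\ge0}\chi_jw_j+\Bigl(1-\sum_{j\ge0}\chi_j\Bigr)w.
\]
The $\chi_j$ have disjoint supports, so $v_L$ takes values in $\bA$. It is locally, and therefore globally, Lipschitz with constant $(1+o(1))L+RL/N$. For large $L$ this is at most $(1+\eta)L$.

We have $\chi_j\le1_{E_j}$ and $1-\sum_j\chi_j\le1_E$. By convexity of $G(y,\cdot)$,
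\[
G(y,v_L(y))\le\sum_{j\ge0}1_{E_j}(y)\,G(y,w_j(y))+1_E(y)\,G(y,w(y)).
\]
Thus (ii) follows from \eqref{Efar}, \eqref{Ediff} and \eqref{Ejump}.

On $K_j$ with $j\ge1$, both $v_L$ and $v^*$ lie in $\bB_j$. The set $K_0$ is Lebesgue null, and $\int_{\Rd\setminus K}\bar\rho\,\D y\le\bar\mu(\Rd\setminus K)<\eta$. This proves (i).
\end{proof}

\section{Exact Asymptotic Loss of Lipschitz and Smooth Policies}\label{S5}

For $v\in\Usm$, put
\[
\cK(v)=\int_\Sigma\rho_v\,\Theta\,\D\Haus.
\]
By Lemmas~\ref{Lrho} and \ref{LTheta} and dominated convergence, $\cK$ is finite and continuous on $\Usm$.

\begin{theorem}\label{Tmain}
Assume \textup{(A1)--(A2)}, and also \textup{(A3)} for the ergodic criterion. In each of the settings \textup{(D)} and \textup{(R)}, and for each of the three criteria of Section~\ref{S2}, the following hold.
\begin{itemize}
\item[(i)] For every $v^*\in\Uopt$ and $L\ge2C_1R$, the smooth policy $w=v^**\phi_{C_1R/L}$ is $L$-Lipschitz and satisfies $\cJ(w)\le\cJ^*+CL^{-2}$.
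\item[(ii)] The functional $\cK$ attains its minimum over $\Uopt$, and
\[
\lim_{L\to\infty}L^2\,\cR(L)=\min_{v\in\Uopt}\int_\Sigma\rho_v\,\Theta\,\D\Haus.
\]
\item[(iii)] Let $L_n\to\infty$, let $v_n$ minimize $\cJ$ over $\fL_{L_n}$, and suppose that $v_n\to\hat v$ in $\Usm$. Then $\hat v$ in setting \textup{(R)}, or its barycenter in setting \textup{(D)}, agrees a.e.\ in $\cD$ with a minimizer in \textup{(ii)}.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{Lrho}, Lemma~\ref{Lmoll}(ii) with $E=\Rd$, and Lemma~\ref{LBV}(ii).

\emph{Upper bound.} Fix $v^*\in\Uopt$ and $\eta\in(0,1)$, and let $v_L$ be given by Theorem~\ref{Tup}. Choose a sequence of values of $L$ along which $L^2\cR((1+\eta)L)$ tends to its upper limit. By compactness, we may assume that $v_L$ converges in $\Usm$ to some $v^\eta$. By Lemma~\ref{Lrho}, Theorem~\ref{Tup}(ii) applies with $\rho_L=\rho_{v_L}$, and gives
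\[
(1+\eta)^{-2}\limsup_{L\to\infty}L^2\cR(L)\le\cK(v^\eta)+C\eta.
\]
For each $\eta$, choose a member of the sequence $v_L$ at distance at most $\eta$ from $v^\eta$, in a metric for the Borkar topology. By Theorem~\ref{Tup}(i), these policies converge to $v^*$ locally in measure as $\eta\to0$. Hence $v^\eta\to v^*$ in $\Usm$, and $\cK(v^\eta)\to\cK(v^*)$. We conclude that
\begin{equation}\label{Eupper}
\limsup_{L\to\infty}L^2\cR(L)\le\inf_{\Uopt}\cK.
\end{equation}

\emph{Lower bound.} Let $L_n$, $v_n$ and $\hat v$ be as in (iii). By (i) and (F1), $\cJ(\hat v)=\cJ^*$. By Lemma~\ref{Lrho}, for a.e.\ $y\in\cD$ the measure $\hat v(y)$ is carried by the minimizers of $H(y,\cdot)$ in $\Act$. In setting (R), this says that $\hat v(y)\in M(y)$. In setting (D), the barycenter of $\hat v(y)$ lies in $M(y)$ and produces the same drift. In either case, a modification on a null set and outside $\cD$ gives $v\in\Uopt$ with $\rho_v=\rho_{\hat v}$.

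Let $0\le\varphi\in\cC_c(\Omega\cap\cD)$ satisfy $\varphi<\rho_v$ on its support. Then $\rho_{v_n}\ge\varphi$ for large $n$. Lemma~\ref{Lrho}(iii) and Theorem~\ref{Tlow} give
\[
\liminf_nL_n^2\cR(L_n)\ge\int_\Sigma\varphi\,\Theta\,\D\Haus.
\]
Letting $\varphi$ increase to $\rho_v$, we obtain $\liminf_nL_n^2\cR(L_n)\ge\cK(v)$. Together with \eqref{Eupper}, this shows that $v$ minimizes $\cK$ over $\Uopt$ and that $L_n^2\cR(L_n)\to\cK(v)$. This proves (iii). By compactness of $\Usm$, every sequence $L_n\to\infty$ has a subsequence of this kind, and (ii) follows.
\end{proof}

\begin{corollary}\label{Cor}
Under the assumptions of Theorem~\ref{Tmain}, the following hold.
\begin{itemize}
\item[(i)] $\cR(L)=o(L^{-2})$ if and only if $H_*$, or equivalently $\Tr(a\nabla^2V)$, is differentiable at $\Haus$-almost every point of $\cD$. This is the case in setting \textup{(D)} whenever $c(x,\cdot)$ is strictly convex for all $x$.
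\item[(ii)] Let $\Act=[-1,1]$, $b=b_0+\zeta b_1$ and $c=c_0+\zeta c_1$, and put $f=b_1\cdot\nabla V+c_1$. Then, in setting \textup{(D)},
\[
\lim_{L\to\infty}L^2\cR(L)=\frac13\min_{v\in\Uopt}\int_{\{f=0,\ \nabla f\ne0\}}\rho_v\,|\nabla f|\,\D\Haus.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Since $\Theta>0$, and $\rho_v>0$ on $\Omega\cap\cD$, the limit vanishes exactly when $\Haus(\Sigma\cap\cD)=0$. Now use Lemma~\ref{LBV}(iii) and \eqref{EHJB}. Under strict convexity each $M(x)$ is a singleton, so $S$ is empty. In (ii) we have $\Sigma=\{f=0,\nabla f\ne0\}$, $\kappa=2|\nabla f|$ and $\ell=2$.
\end{proof}

The next example shows that the minimization over optimal policies matters.

\begin{example}\label{Ex}
Consider discounted cost in setting (D), with $d=1$, $\sigma=1$, $\Act=[-1,1]^2$ and $b=\zeta_1$. Let $Q$ be the bounded solution of $\frac12Q''-\alpha Q=|\tanh x|$. Its first three derivatives are bounded. Put
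\[
c(x,\zeta)=\bar c-\zeta_1Q'(x)+\zeta_2\tanh x,
\]
with $\bar c$ so large that $c\ge0$. Then $V=Q+\bar c/\alpha$ and $H=\bar c+\zeta_2\tanh x$. A policy $v=(v_1,v_2)$ is optimal exactly when $v_2=-\sgn x$ a.e., whatever $v_1$ is. Here $\Sigma=\{0\}$ and $\Theta(0)=1/3$.

Let $\theta=1+\sqrt{1+2\alpha}$. The It\^o--Tanaka formula for $e^{-\theta|x|}/\theta$ gives
\[
\rho_v(0)=\frac{e^{-\theta|x_0|}}\theta+\int\bigl(1-v_1(y)\sgn y\bigr)\,e^{-\theta|y|}\rho_v(y)\,\D y.
\]
Therefore
\[
\cR(L)\sim\frac{e^{-\theta|x_0|}}{3\theta L^2},
\]
and the best $L$-Lipschitz policies converge in $\Usm$ to $(\sgn x,-\sgn x)$. The free component is used to push the state away from the switching point. So the Lipschitz constraint selects a discontinuous $v_1$, although $v_1=0$ is also optimal.
\end{example}

\begin{remark}\label{Rsharp}
Consider discounted cost with $d=1$, $\sigma=1$, $b=0$ and $\Act=[-1,1]$. The density $\rho$ then does not depend on the policy.
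\begin{itemize}
\item[(a)] \emph{Regularity.} Let $c=1+\zeta f(x)$, where $|f|\le1$, $f(x)=x^{2n+1}\sin(x^{-n})$ near $0$, and $f$ is compactly supported and smooth away from $0$. Then $f\in\cC^{1,n/(n+1)}$. By the proof of Theorem~\ref{Tlow}, each simple zero contributes at least $\rho|f'|/3$ to $\liminf L^2\cR(L)$. At the zero $(k\pi)^{-1/n}$ we have $|f'|=n/(k\pi)$. These contributions have an infinite sum, so $L^2\cR(L)\to\infty$.

\item[(b)] \emph{Convexity.} Let $c=2+\zeta\sin x-\zeta^2$, so that $G=|\sin x|+\zeta\sin x+1-\zeta^2$. A deterministic policy of constant sign on $[-1,1]$ loses at least a fixed amount. An $L$-Lipschitz one that vanishes somewhere in $[-1,1]$ has $G\ge3/4$ on an interval of length $1/L$. So deterministic policies lose at least a constant times $1/L$, while randomized ones lose $O(L^{-2})$.

\item[(c)] \emph{Penalization.} Let $c=1+\zeta f(x)$ with $f=\sin x\,\sin^{2k}(x/2)$ and $k\ge1$. The minimizer of $c+\epsilon\zeta^2/2$ is the projection of $-f/\epsilon$ onto $[-1,1]$. Because of the simple zero at $\pi$, its Lipschitz constant $L$ is of order $1/\epsilon$. It has $G\ge\epsilon/8$ on $\{\epsilon/4\le|f|\le\epsilon/2\}$. Because of the zero at $0$, its loss is therefore at least of order $L^{-1-1/(2k+1)}$.
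\end{itemize}
\end{remark}

\section*{Conclusion}
For uniformly nondegenerate diffusions with drift and cost bounded in $\cC^{1,1}$, we determined the loss of the best $L$-Lipschitz stationary policy up to $o(L^{-2})$. The result covers randomized policies, and deterministic policies for affine drift and convex cost, under the discounted, exit time and uniformly stable ergodic criteria. At this order only the jumps of the gradient of the minimized Hamiltonian contribute, each weighted by the occupation density of a most favorable optimal policy. The proof gives no rate for the remainder, and it does not address finite horizon problems, unbounded coefficients or controlled diffusion matrices.

\end{document}
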